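# Finite and Infinite Length of Periodically Weighted Averaged Projections for Nonconvex Multiple-Set Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Near a solution of a multiple-set split feasibility problem with semi-algebraic prox-regular sets, averaged projections are known to have finite length. We determine how far this extends to periodically varying weights, when length is measured once per period, the matrix has norm at most one, and the relaxation parameter is fixed in $(0,1]$. Finite length holds for all such problems if and only if the least period is at most two. It holds for all problems whose sets are semi-algebraic analytic manifolds if and only if the weight sequence reads the same backwards, up to a shift. In each remaining case, and for each $1\le q<2$, we construct a problem whose iterates converge with infinite $q$-variation. In particular, cyclic projections onto three graphs of quartic polynomial maps in $\mathcal R^5$ can have infinite length, even when sampled once per cycle.

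**Keywords** multiple-set split feasibility problem; averaged projections; cyclic projections; finite length; Kurdyka-Łojasiewicz inequality

**MR(2010) Subject Classification** 90C26; 65K10; 49J52; 14P10

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one set whose image under a matrix lies in another. Its multiple-set version (MSFP) [2] is to find $x^*$ with

$$x^*\in\bigcap_{i=1}^t C_i,\qquad Ax^*\in\bigcap_{j=1}^r Q_j, \tag{1.1}$$

where $C_i\subset\mathcal R^n$ and $Q_j\subset\mathcal R^m$ are closed sets and $A\in\mathcal R^{m\times n}$. We allow $t=0$ or $r=0$. Extending work of Attouch, Bolte and Svaiter [3], Guo and Zhu [4] proved that, for semi-algebraic prox-regular sets, inexact averaged projections started near a solution have finite length and converge to a solution. Their proof uses the Kurdyka-Łojasiewicz (KL) inequality and needs no transversality.

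The weights of the average in [3, 4] are constant. In the convex theory they may change from step to step [5], which covers cyclic and block methods. For nonconvex sets, averaged and cyclic projections converge linearly under transversality or metric subregularity [6, 7], and KL arguments also handle alternation between two sets [8, 9]. For summability of the steps for subspaces and polyhedral cones, see [10] and its references.

In the negative direction, Bauschke and Noll [11] and Bolte and Pauwels [12] constructed spiralling iterates, but their data are not semi-algebraic. Closest to the mechanism used here is the theorem of Baillon, Combettes and Cominetti [13] that the limit cycles of periodic projections onto three or more convex sets have no variational characterization. It concerns inconsistent problems and does not address length. We know of no earlier consistent semi-algebraic example in which the full sweeps of a projection method converge with infinite length.

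In this paper we find exactly which periodic weights preserve the conclusion of [4]. We assume $\|A\|\le1$, fix a relaxation parameter in $(0,1]$, and measure length once per period.

- Finite length holds for every problem (1.1) with semi-algebraic prox-regular sets if and only if the least period is at most two.
- It holds for every problem (1.1) whose sets are semi-algebraic analytic manifolds if and only if the weights are reversible in time.

Each counterexample has a unique solution, and the bad starting points have density one at that solution. The $q$-variation can be made infinite for any prescribed $1\le q<2$. The general counterexamples have $t=0$ and use the matrix $A$. We also give one explicit feasibility problem in $\mathcal R^5$ that works both for cyclic projections and for weights arbitrarily close to those of [4].

Section 2 collects the tools. Section 3 presents the algorithm and the two finite length theorems. Section 4 constructs the counterexamples and proves the main result, Theorem 4.6.

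## 2. Preliminaries

We write $d_D$ and $P_D$ for the distance to and the projection onto a set $D$, and $h'$ for the Jacobian of a map $h$. Inequalities between symmetric matrices refer to the semidefinite order. We identify $\mathbb C$ with $\mathcal R^2$. The notation $X\asymp Y$ means that $X=O(Y)$ and $Y=O(X)$. Density means Lebesgue density.

**Definition 2.1** *A closed set $D$ is prox-regular if $P_D$ is single-valued near every point of $D$. We denote by $\mathcal P$ the class of closed semi-algebraic prox-regular sets, and by $\mathcal M$ the class of closed semi-algebraic sets that are real analytic submanifolds without boundary.*

**Definition 2.2** *For $q\ge1$, a sequence $\{v_j\}$ has infinite $q$-variation if the sums $\sum_i\|v_{j_{i+1}}-v_{j_i}\|^q$ over finite increasing lists of indices are unbounded. For $q=1$ this means infinite length.*

**Lemma 2.3** *(i) ([14, Theorem 1.3]) If $D$ is prox-regular, then near each point of $D$ the function $\frac12d_D^2$ has the Lipschitz gradient $I-P_D$.*

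*(ii) ([15, Theorem 4.19], applied locally) The image of a closed convex set under a $C^1$ diffeomorphism of $\mathcal R^n$ with locally Lipschitz Jacobian is prox-regular.*

*(iii) ([16]) If $D$ is a closed analytic submanifold, then $P_D$ is single-valued and analytic near $D$. Its Jacobian at a point of $D$ is the orthogonal projector onto the tangent space. In particular, $\mathcal M\subset\mathcal P$.*

**Lemma 2.4** (Łojasiewicz inequality, see [17]) *Let $\Psi$ be analytic, or semi-algebraic and $C^1$, near a point where it vanishes. Then $|\Psi|^\theta\le b\|\nabla\Psi\|$ near that point, for some $b>0$ and $\theta\in(0,1)$.*

The next lemma is the usual summation argument of [3].

**Lemma 2.5** *Let $a,b>0$ and $\theta\in(0,1)$. Suppose that nonnegative numbers $\Psi_k,\delta_k$ satisfy $\Psi_k-\Psi_{k+1}\ge a\delta_{k+1}^2$ and $\Psi_k^\theta\le b\delta_k$ for $0\le k\le k_0$. Then, with $C:=b/(a(1-\theta))$,*

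$$\sum_{k=0}^{k_0+1}\delta_k\le2\delta_0+C\Psi_0^{1-\theta}.$$

**Proof** Concavity gives $\delta_{k+1}^2\le C\delta_k(\Psi_k^{1-\theta}-\Psi_{k+1}^{1-\theta})$. Hence $2\delta_{k+1}\le\delta_k+C(\Psi_k^{1-\theta}-\Psi_{k+1}^{1-\theta})$, and we sum over $k$. □

We also need a theorem of Helton, Klep and Volčič.

**Lemma 2.6** ([18, Theorem A]) *Suppose that $B_1,\dots,B_N$ generate the algebra $\mathbb C^{p\times p}$. For all sufficiently large $n$, the polynomial $\det(I-\sum_lB_l\otimes Y_l)$ in the entries of $Y_1,\dots,Y_N\in\mathbb C^{n\times n}$ is irreducible.*

## 3. Periodically weighted averaged projection algorithm for MSFP (1.1)

Put $N:=t+r$ and write the constraints as $A_lx\in D_l$, $l=1,\dots,N$, where each pair $(A_l,D_l)$ is $(I,C_i)$ or $(A,Q_j)$. We always assume $\|A\|\le1$, which can be arranged by scaling $A$ and the sets $Q_j$.

A *schedule* is a periodic sequence $\{w^k\}_{k\in\mathbb Z}$ of probability vectors in $\mathcal R^N$ in which every index $l$ receives positive weight at some step. Its least period is denoted by $p$. It is *reversible* if there is an integer $k_0$ such that $w^{k_0-k}=w^k$ for all $k$.

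**Periodically Weighted Averaged Projection Algorithm:** Fix a schedule and $\beta\in(0,1]$. Starting from $x^0\in\mathcal R^n$, compute

$$x^{k+1}=x^k-\beta\sum_{l=1}^Nw_l^kA_l^T\big(A_lx^k-P_{D_l}(A_lx^k)\big). \tag{3.1}$$

The map $T:x^0\mapsto x^p$ is called a *sweep*.

**Remark 3.1** For $w_l^k=1/N$, this is the error-free algorithm of [4] with step size $\beta/N$. For $p>1$, length should be measured once per period. Indeed, alternating projections between a parabola and its tangent line cross a gap of order $1/k$ at step $k$, so $\sum\|x^{k+1}-x^k\|$ can diverge for a trivial reason.

**Definition 3.2** *For given $\beta$, a schedule has the finite length property on a class of sets if the following holds for every MSFP (1.1) with $t+r=N$ sets from that class and $\|A\|\le1$. Each solution has a neighborhood from which (3.1) defines a unique sequence, this sequence converges to a solution, and $\sum_k\|x^{k+p}-x^k\|<\infty$.*

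For sets in $\mathcal P$, each step fixes the solutions and is Lipschitz near them. So the last condition says exactly that $\{x^{jp}\}$ has finite length, and the property is unchanged by shifting the schedule.

We begin with a lemma on linear sweeps. Its symmetry statement is familiar from the symmetric Kaczmarz method [19]. Let $J$ have block rows $J_1,\dots,J_N$ with $\|J_l\|\le1$, and put

$$G:=JJ^T,\qquad W_s:=\operatorname{diag}(\beta w_1^sI,\dots,\beta w_N^sI),\qquad R_s:=I-J^TW_sJ.$$

Define a matrix $K$ by

$$c^0:=c,\qquad c^{s+1}:=(I-GW_s)c^s,\qquad Kc:=\sum_{s=0}^{p-1}W_sc^s. \tag{3.2}$$

**Lemma 3.3** *The following statements hold, also if some diagonal entries of the $W_s$ are replaced by zero.*

*(i) $0\le R_s\le I$ and $I-J^TKJ=R_{p-1}\cdots R_0$. Reversing the list $W_0,\dots,W_{p-1}$ replaces $K$ by $K^T$.*

*(ii) $\langle Kc,c\rangle\ge0$. If $\sum_sW_s$ is invertible, the inequality is strict for $c\ne0$.*

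**Proof** We have $0\le J^TW_sJ\le\beta\sum_lw^s_lJ_l^TJ_l\le I$. The rest of (i) follows from the expansion

$$K=\sum_{j\ge1}(-1)^{j-1}\sum_{s_1<\dots<s_j}W_{s_j}G\cdots GW_{s_1}.$$

For (ii), let $d^s:=J^TW_sc^s$. Then $\|d^s\|^2\le\langle W_sc^s,c^s\rangle$ and $c=c^s+J\sum_{i<s}d^i$. Therefore

$$\langle Kc,c\rangle=\sum_s\langle W_sc^s,c^s\rangle+\frac12\Big\|\sum_sd^s\Big\|^2-\frac12\sum_s\|d^s\|^2\ge\frac12\sum_s\langle W_sc^s,c^s\rangle.$$

If the last sum vanishes, then $c^s=c$ and $W_sc=0$ for all $s$. □

The function $\Psi$ in the next proof is borrowed from duality for differences of convex functions [20].

**Theorem 3.4** *Every schedule with $p\le2$ has the finite length property on $\mathcal P$.*

**Proof** Let $x^*$ be a solution, and put

$$g_k(x):=\frac\beta2\sum_lw_l^kd_{D_l}^2(A_lx),\qquad\varphi_k(x):=\frac12\|x\|^2-g_k(x).$$

Since $\|v\|^2-d_D^2(v)=\sup_{d\in D}(2\langle v,d\rangle-\|d\|^2)$ and $\|A_l\|\le1$, each $\varphi_k$ is convex. On some ball $B(x^*,3\delta)$ its gradient is $L$-Lipschitz, and (3.1) reads $x^{k+1}=\nabla\varphi_k(x^k)$. For $x,y\in B(x^*,\delta)$,

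$$\varphi_k(y)-\varphi_k(x)-\langle\nabla\varphi_k(x),y-x\rangle\ge\frac1{2L}\|\nabla\varphi_k(y)-\nabla\varphi_k(x)\|^2. \tag{3.3}$$

To see this, evaluate $\varphi_k$ at $y-(\nabla\varphi_k(y)-\nabla\varphi_k(x))/L\in B(x^*,3\delta)$. Bound the value below by convexity at $x$ and above by the descent lemma at $y$.

Consider the semi-algebraic function

$$\Psi(x,y):=g_0(x)+g_1(y)-\tfrac12\|x-y\|^2=\langle x,y\rangle-\varphi_0(x)-\varphi_1(y).$$

Let $\Psi_k$ be its value at the pair $x^k,x^{k+1}$, with the even iterate placed first, and let $\delta_k:=\|x^{k+2}-x^k\|$. Suppose that the iterates involved lie in $B(x^*,\delta)$. The two partial gradients at this pair are $0$ and $x^k-x^{k+2}$. Lemma 2.4 thus gives $|\Psi_k|^\theta\le b\delta_k$ if $\delta$ is small. Since $\|\nabla g_k\|^2\le2g_k$, we have $\Psi_k\ge g_{k+1}(x^{k+1})\ge0$. Finally, (3.3) yields

$$\Psi_k-\Psi_{k+1}=\varphi_k(x^{k+2})-\varphi_k(x^k)-\langle x^{k+1},x^{k+2}-x^k\rangle\ge\frac1{2L}\delta_{k+1}^2.$$

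The bound of Lemma 2.5 tends to zero as $x^0\to x^*$. By induction, for $x^0$ close to $x^*$ all iterates stay in $B(x^*,\delta)$ and $\sum\delta_k<\infty$. It follows that $\Psi_k\to0$, $g_k(x^k)\to0$ and $x^{k+1}-x^k\to0$. Hence the even and odd iterates have a common limit, at which $g_0=g_1=0$. This limit is a solution.

If $p=1$, monotonicity of $\nabla\varphi_0$ gives $\langle x^{k+2}-x^{k+1},x^{k+1}-x^k\rangle\ge0$. So $\|x^{k+1}-x^k\|\le\delta_k$ is summable as well. □

**Theorem 3.5** *Every reversible schedule has the finite length property on $\mathcal M$.*

**Proof** For $x$ near a solution $x^*$, let $\Pi_l(x)$ be the orthogonal projector onto the normal space of $D_l$ at $P_{D_l}(A_lx)$. Define the analytic maps

$$c_l(x):=A_lx-P_{D_l}(A_lx),\qquad J_l(x):=\Pi_l(x)A_l.$$

Then $A_l^Tc_l=J_l^Tc_l$, and Lemma 2.3(iii) gives $c'=J+O(\|c\|)$. Each step of a sweep has size $O(\|c\|)$. By induction, the residual after $s$ steps is $c^s+O(\|c\|^2)$, with $c^s$ as in (3.2). Thus

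$$Tx=x+\Delta+O(\|c\|^2),\qquad\Delta:=-J^TKc, \tag{3.4}$$

where $c,J,K$ are evaluated at $x$.

After shifting the schedule we may assume $k_0\in\{-1,0\}$. Then either $w^0,\dots,w^{p-1}$ or $w^1,\dots,w^{p-1}$ is a palindrome. Accordingly,

$$K=K_1+K_2(I-GK_1),$$

where $K_1$ is $0$ or $W_0$, and $K_2$ is the matrix (3.2) of the palindrome. By Lemma 3.3, applied to that list, $K_2$ is symmetric and positive semidefinite. The matrices $U_i:=I-J^TK_iJ$ satisfy $0\le U_i\le I$, because they are palindromic products of the $R_s$. Moreover, $J^TKJ=I-U_2U_1$.

The matrix

$$S:=(I-K_1G)K=(K_1-K_1GK_1)+(I-K_1G)K_2(I-GK_1)$$

is symmetric and positive semidefinite. Define

$$\mathcal Q_x(v):=\tfrac12\langle Sv,v\rangle+\tfrac12\|J^TKv\|^2,\qquad E(x):=\mathcal Q_x(c(x)).$$

If $\mathcal Q_x(v)=0$, then $Sv=Kv$ and $\langle Kv,v\rangle=0$, so $v=0$. Hence the analytic function $E$ satisfies $E\asymp\|c\|^2$ near $x^*$. Direct multiplication gives

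$$J^TSc=-U_1\Delta,\qquad J^TSJ=U_1-U_1U_2U_1,\qquad J^TK(c+J\Delta)=-U_2U_1\Delta. \tag{3.5}$$

In particular,

$$\nabla E=J^T\nabla\mathcal Q_x(c)+O(\|c\|^2)=-U_1\Delta-(I-U_2U_1)^T\Delta+O(E).$$

By Lemma 2.4, and since $E=o(E^\theta)$, we obtain $E^\theta=O(\|\Delta\|)$. Thus $\|c\|^2=o(\|\Delta\|)$ as $x\to x^*$, and (3.4) becomes $Tx-x=\Delta+o(\|\Delta\|)$.

Since $c(x^*)=0$, the Hessian of $E$ near $x^*$ is $J^T(\nabla^2\mathcal Q_x)J+o(1)$. Taylor's formula therefore gives

$$E(Tx)-E(x)=\mathcal Q_x(c+J\Delta)-\mathcal Q_x(c)+o(\|\Delta\|^2).$$

By (3.5), the difference of quadratic forms equals

$$-\tfrac12\langle U_1\Delta,\Delta\rangle-\tfrac12\langle U_2U_1\Delta,U_1\Delta\rangle+\tfrac12\|U_2U_1\Delta\|^2-\tfrac12\|\Delta\|^2\le-\tfrac12\|\Delta\|^2.$$

Consequently, near $x^*$,

$$E(x)-E(Tx)\ge\tfrac14\|Tx-x\|^2,\qquad E(x)^\theta\le b\|Tx-x\|.$$

As $T$ is Lipschitz, Lemma 2.5 applies to $\Psi_j:=E(x^{jp})$ and $\delta_j:=\|x^{(j+1)p}-x^{jp}\|$. As before, the sweeps stay near $x^*$ and have finite length. Their limit satisfies $E=0$, so it is a solution, and the intermediate iterates converge to it too. □

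## 4. Examples of infinite length for MSFP (1.1)

Our examples have a fast variable, which follows the limit cycle of an inconsistent polyhedral problem, and three slow variables, which are driven by that cycle. We first describe the fast part.

Fix a schedule and $\beta\in(0,1]$. Take matrices $J_l\in\mathcal R^{d_l\times n_0}$ with $\|J_l\|\le1$ and polyhedral convex cones $\Lambda_l\subset\mathcal R^{d_l}$. Put $\pi_l:=I-P_{\Lambda_l}$. For an offset $b=(b_1,\dots,b_N)$ and $y^0=y$, let

$$\lambda_l^s:=\beta w_l^s\pi_l(J_ly^s-b_l),\qquad y^{s+1}:=y^s-\sum_lJ_l^T\lambda_l^s. \tag{4.1}$$

Set $\tau(y,b):=y^p$ and $\lambda(y,b):=\sum_{s=0}^{p-1}\lambda^s$.

We call these data a *model* if there is $\gamma<1$ such that $\tau(\cdot,b)$ is $\gamma$-Lipschitz for every $b$. Let $\hat y(b)$ be its fixed point. The *response* of the model is

$$F(b):=-\lambda(\hat y(b),b).$$

The maps $\tau,\lambda,\hat y,F$ are Lipschitz and positively homogeneous.

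For an integer $a\ge2$, we seek problems with the following property.

**(S$_a$)** *The origin is the only solution. For all $x^0$ in a set of density one at the origin, (3.1) defines a unique sequence, this sequence converges to $0$, and $\{x^{jp}\}$ has infinite $q$-variation for $1\le q\le2-2/a$.*

The slow variable is $\xi=(u,z)\in\mathbb C\times\mathcal R$. We use the map

$$H(\xi):=(z^au,\ |u|^2-z^{2a})\in\mathbb C\times\mathcal R.$$

Since $\|H\|^2=|u|^4-|u|^2z^{2a}+z^{4a}$, it vanishes only at $0$. The following lemma is the key step.

**Lemma 4.1** *Consider a model with response $F$. Let $\Theta$ be a semi-algebraic map from $\mathbb C\times\mathcal R$ to the space of offsets, positively homogeneous of degree one and smooth away from $0$. Suppose that*

$$\Theta'(\eta)^TF(\Theta(\eta))=(\kappa\eta_1,\mu\eta_2)\quad\text{for all }\eta=(\eta_1,\eta_2)\ne0, \tag{4.2}$$

*where $\kappa\in\mathbb C$ is not real and $\mu=\operatorname{Re}\kappa>0$. Put $h:=\Theta\circ H$, $A(\xi,y):=(\xi,y,0)$ and*

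$$Q_l:=\big\{(\xi,y,v):J_ly+(I-J_lJ_l^T)^{1/2}v_l-h_l(\xi)\in\Lambda_l\big\},$$

*where $v=(v_1,\dots,v_N)$. Then $Q_l\in\mathcal P$, and the problem $Ax\in\bigcap_lQ_l$ has property (S$_a$). If $\Theta$ is linear and all $\Lambda_l=\{0\}$, then the $Q_l$ are algebraic sets in $\mathcal M$.*

**Proof** *Step 1. The sets.* As a function of $(u,z^a)$, the map $h$ is homogeneous of degree two and smooth away from $0$. Hence $h'$ is locally Lipschitz and $h'(0)=0$. The matrix $E_l$ of the map $(y,v)\mapsto J_ly+(I-J_lJ_l^T)^{1/2}v_l$ has orthonormal rows. So $Q_l$ is the image of a convex cone under the diffeomorphism $(\xi,\omega)\mapsto(\xi,\omega+E_l^Th_l(\xi))$. Lemma 2.3(ii) gives $Q_l\in\mathcal P$. In the linear case, $Q_l$ is the graph of a polynomial map in suitable orthonormal coordinates.

If $(\xi,y)$ is a solution, then all $\lambda^s$ in (4.1) vanish for $b=h(\xi)$. Thus $y=\hat y(h(\xi))$ and $F(h(\xi))=0$. By (4.2), $H(\xi)=0$, so $\xi=0$ and $y=0$.

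*Step 2. One sweep.* Let $x=(\xi,y)$ be small and put $\rho:=\|y\|+\|H(\xi)\|=O(\|x\|)$. The first component $\bar\xi$ of $P_{Q_l}(Ax)$ minimizes

$$\|\bar\xi-\xi\|^2+d^2_{\Lambda_l}(J_ly-h_l(\bar\xi)).$$

With $\nu:=\pi_l(J_ly-h_l(\bar\xi))$, it follows that

$$A^T(Ax-P_{Q_l}(Ax))=(\xi-\bar\xi,\ J_l^T\nu),\qquad\bar\xi-\xi=h_l'(\bar\xi)^T\nu.$$

Comparison with the candidate $\xi$ shows that $\bar\xi-\xi$ and $\nu$ are $O(\rho)$. The last equation then gives $\bar\xi-\xi=O(\|x\|\rho)$.

By induction over the $p$ steps, all multipliers $\nu$ in a sweep are $O(\rho)$, and $h,h'$ are evaluated within $O(\|x\|\rho)$ of $\xi$. Let a superscript $+$ denote values at $Tx$. Comparing the sweep with (4.1), we get

$$\begin{aligned}y^+&=\tau(y,h(\xi))+O(\|x\|\rho),\\ \xi^+&=\xi+h'(\xi)^T\big(\lambda(y,h(\xi))+O(\|x\|\rho)\big)+O(\|x\|\rho^2).\end{aligned} \tag{4.3}$$

*Step 3. The fast variable.* Let $e:=\|y-\hat y(h(\xi))\|$. Then $\rho=O(e+\|H\|)$, and (4.3) gives

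$$e^+\le\gamma e+O(\|x\|\rho),\qquad\|\xi^+-\xi\|+\|H^+-H\|=O(\|x\|\rho). \tag{4.4}$$

Fix a sufficiently small $\varepsilon>0$, and work in a ball about $0$ whose radius is sufficiently small in terms of $\varepsilon$. The constants in $O(\cdot)$ do not depend on $\varepsilon$. By (4.4):

(a) if $e>\varepsilon\|H\|$, then $e^+\le\frac{1+\gamma}2e$ and $\|\xi^+-\xi\|=O(\|x\|e/\varepsilon)$;

(b) if $e\le\varepsilon\|H\|$, then $e^+\le\varepsilon\|H^+\|$.

Take a starting point with $\delta:=\|x^0\|>0$ small and $\min\{|u^0|,|z^0|\}\ge\delta^{6/5}$. These points have density one at $0$. While case (a) lasts, induction shows that $e$ decreases geometrically, $\|x\|=O(\delta)$, and $\xi$ moves by $O(\delta^2/\varepsilon)$ in total. So $\|H\|$ stays bounded away from zero, and case (b) is reached after finitely many sweeps. At that time $|u|$ and $|z|$ lie in $[\delta^{6/5}/2,2\delta]$. Hence $\xi$ belongs to

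$$\Omega:=\{(u,z):0<\tfrac12|z|^a\le|u|\le|z|^{2/3}\}.$$

*Step 4. Convergence.* In case (b) we have $\rho=O(\|H\|)$ and $\|x\|=O(\|\xi\|)$. Since $\Theta'$ is bounded, (4.2) and (4.3) yield

$$\xi^+-\xi=-H'(\xi)^T\big((\kappa H_1,\mu H_2)+O(\varepsilon\|H\|)\big)+O(\|H\|^2). \tag{4.5}$$

Let $V:=a|u|^2+z^2$. The identity $H'(\xi)(au,z)=2aH$ gives

$$V^+-V=-(4a\mu+O(\varepsilon))\|H\|^2. \tag{4.6}$$

Thus $V$ decreases, and the sweeps remain in the small ball and in case (b). Moreover, $\|H\|^2$ is summable along them. Hence $x^{jp}\to0$, and therefore $x^k\to0$.

*Step 5. The spiral.* On $\Omega$ we have $\|H\|\asymp|u|^2$ and $\partial_zH=O(|z|^{a-1}|u|)$. The $u$-component of $H'(\xi)^T\eta$ is $z^a\eta_1+2u\eta_2$. So (4.5) gives

$$\begin{aligned}u^+/u&=1-\kappa z^{2a}-2\mu(|u|^2-z^{2a})+O(\varepsilon|u|^2),\\ z^+/z&=1+O(|z|^{a-2}|u|^3+|u|^4/|z|)=1+O(\varepsilon|u|^2).\end{aligned} \tag{4.7}$$

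Put $\sigma:=|u|/|z|^a$. In one sweep, the logarithm of each of $|u|$, $\sigma$ and $|u|/|z|^{2/3}$ changes by

$$-|u|^2\big(\mu(2-\sigma^{-2})+O(\varepsilon)\big).$$

This quantity is uniformly small. It is positive for $\frac12\le\sigma\le\frac23$, and at most $-\mu|u|^2/2$ for $\sigma\ge1$. Hence the conditions $\sigma\ge\frac12$ and $\sigma\in[\frac12,2]$ are each preserved. The bound $|u|\le|z|^{2/3}$ is preserved as well. Indeed, the ratio $|u|/|z|^{2/3}$ decreases if $\sigma\ge1$, and otherwise $|u^+|\le2|z^+|^a\le|z^+|^{2/3}$. So the sweeps stay in $\Omega$.

If $\sigma>2$ held forever, the decrease of $\log\sigma$ would force $\sum|u|^2<\infty$. Then $\log|u|$ would converge, contradicting $u\to0$. Thus eventually $\frac12\le\sigma\le2$.

*Step 6. The variation.* Let a subscript $j$ denote values at $x^{jp}$. For large $j$ we have $V_j\asymp z_j^2$, and (4.6) gives $V_j-V_{j+1}\asymp V_j^{2a}$. Hence $V_{j+1}^{1-2a}-V_j^{1-2a}\asymp1$, and $V_j\asymp j^{-1/(2a-1)}$. By (4.7), the angle $\arg(u_{j+1}/u_j)$ has the sign of $-\operatorname{Im}\kappa$, and

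$$|u_j|\asymp j^{-a/(4a-2)},\qquad|\arg(u_{j+1}/u_j)|\asymp j^{-a/(2a-1)}.$$

For large $j$, the sweeps from $j$ to $2j$ therefore contain $\asymp j^{(a-1)/(2a-1)}$ consecutive blocks, in each of which $u$ turns through an angle between $1$ and $2$. The endpoints of each block are at distance $\asymp j^{-a/(4a-2)}$ in the $u$-plane. These blocks contribute at least a constant times

$$j^{(2a-2-aq)/(4a-2)}$$

to the $q$-variation. The exponent is nonnegative for $q\le2-2/a$. Summing over $j=2^i$ proves (S$_a$). □

Our first application needs no matrix $A$.

**Theorem 4.2** *Let $N\ge3$, $a\ge2$ and $\zeta:=e^{2\pi\mathrm i/N}$. For $l=1,\dots,N$, define the subsets of $\mathbb C\times\mathcal R^3=\mathcal R^5$*

$$C_l:=\big\{(u,z,y_1,y_2):\ y_1=z^a\operatorname{Re}(\zeta^lu),\ \ y_2=(|u|^2-z^{2a})\operatorname{Re}\zeta^l\big\}.$$

*Let $w_l^k:=(1-\alpha)/N+\alpha$ if $l\equiv k\pmod N$, and $w_l^k:=(1-\alpha)/N$ otherwise. For all $\alpha,\beta\in(0,1]$, the problem $x\in\bigcap_lC_l$ has property (S$_a$).*

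**Proof** Take $J_l=I$ on $\mathcal R^2$ and $\Lambda_l=\{0\}$. Each step of (4.1) has Lipschitz constant $1-\beta$, so this is a model. Its response is linear and acts on each coordinate separately. For the complex scalar offsets $b_l=\zeta^l$, the periodic solution is $y^s=\alpha\beta\zeta^s/(\zeta-1+\beta)$. Therefore

$$F(b)_l=\beta\sum_sw_l^s(b_l-y^s)=\kappa_0\zeta^l,\qquad\kappa_0:=\beta\Big(1-\frac{\alpha^2\beta}{\zeta-1+\beta}\Big).$$

The fraction is not real and has modulus at most one. So $\kappa_0$ is not real and $\operatorname{Re}\kappa_0>0$.

Put $\Theta_l(\eta):=(\operatorname{Re}(\zeta^l\eta_1),\eta_2\operatorname{Re}\zeta^l)$. For $N\ge3$ and $v,\omega\in\mathbb C$,

$$\sum_l\operatorname{Re}(\zeta^lv)\operatorname{Re}(\zeta^l\omega)=\frac N2\operatorname{Re}(\bar v\omega).$$

Hence (4.2) holds with $\kappa=N\kappa_0/2$. The sets $Q_l$ of Lemma 4.1 are products of $C_l$ with a Euclidean space, so the two problems have the same iteration. □

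The choice $\alpha=\beta=1$ gives cyclic projections. The choice $\alpha=0$ gives the weights of [4], for which the length is finite. On this fixed problem, every $\alpha\in(0,1]$ destroys finite length.

We turn to general schedules. Suppose that $J$ is injective and all $\Lambda_l=\{0\}$. Then $\lambda(y,b)=K(Jy-b)$ and $\tau(y,b)=y-J^TK(Jy-b)$. The response is thus given by the matrix

$$M:=K-KJ(J^TKJ)^{-1}J^TK. \tag{4.8}$$

With $c:=J\hat y(b)-b$, we have $J^TKc=0$, $Mb=-Kc$ and $\langle Mb,b\rangle=\langle Kc,c\rangle$. Lemma 3.3 gives

$$\langle Mb,b\rangle>0\quad\text{whenever }Mb\ne0. \tag{4.9}$$

The same holds if entries of the $W_s$ are replaced by zero, provided that $\sum_sW_s$ stays invertible.

**Lemma 4.3** *Suppose that the response of a model agrees, near some offset $b$, with a nonsymmetric matrix $M$ satisfying (4.9). Then the direct sum of six copies of the model admits a map $\Theta$ as in Lemma 4.1. If $b=0$, this map is linear.*

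**Proof** Choose $b^1,b^2$ with $\nu:=\langle Mb^2,b^1\rangle-\langle Mb^1,b^2\rangle\ne0$. By (4.9), $\chi:=\langle Mb^1,b^1\rangle+\langle Mb^2,b^2\rangle>0$. Some multiple $b^3$ of $b^1$ or $b^2$ satisfies $\langle Mb^3,b^3\rangle=\chi$. In real coordinates $\eta=(s_1,s_2,s_3)$, define

$$L_1\eta:=s_1b^1+s_2b^2,\qquad L_2\eta:=s_2b^1-s_1b^2,\qquad L_3\eta:=s_3b^3.$$

The matrix $\sum_iL_i^TML_i$ acts as multiplication by $\chi-\mathrm i\nu$ on $\mathbb C$ and by $\chi$ on $\mathcal R$.

Let $\Theta(\eta)$ have the six components $\|\eta\|b\pm\delta L_i\eta$. For small $\delta>0$, homogeneity shows that the response equals $M$ at each component. The cross terms cancel in pairs, so

$$\Theta'(\eta)^TF(\Theta(\eta))=6\langle Mb,b\rangle\eta+2\delta^2\sum_iL_i^TML_i\eta.$$

This has the form (4.2). □

**Lemma 4.4** *If $p\ge3$, then some model satisfies the hypothesis of Lemma 4.3.*

**Proof** Start with $y\in\mathcal R$, $J_l=\alpha\in(0,1)$, $\Lambda_l=\{0\}$ and offsets $\alpha v_l$. Put $\omega:=1-\beta\alpha^2\in(0,1)$. The periodic solution of (4.1) is

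$$\bar y^s=(1-\omega)\sum_{j\ge0}\omega^j\langle w^{s-1-j},v\rangle.$$

Since $p$ is the least period, the vector $\sum_j\omega^j(w^{s-1-j}-w^{i-1-j})$ is a nonzero rational function of $\omega$ whenever $s\not\equiv i\pmod p$. We can thus choose $\alpha$, and then $v$, so that $\bar y^0,\dots,\bar y^{p-1}$ are distinct.

To an index $l$ and a threshold $\theta\notin\{\bar y^s\}$, associate the vector $g\in\mathcal R^p$ with $g_s:=\beta w_l^s$ if $\bar y^s>\theta$, and $g_s:=0$ otherwise. These vectors span $\mathcal R^p$, because summing over $l$ gives $\beta$ times the indicator of any upper level set of $\bar y$.

The periodic solution of $y^{s+1}=\omega y^s+g_s$ is $\Gamma g$, where

$$\Gamma_{si}:=\frac{\omega^{(s-1-i)\bmod p}}{1-\omega^p}.$$

As $p\ge3$, we have $\Gamma_{01}=\omega^{p-2}\Gamma_{10}\ne\Gamma_{10}$. Hence there are pairs $(l,\theta)$ and $(\tilde l,\tilde\theta)$ whose vectors satisfy

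$$\langle\Gamma\tilde g,g\rangle\ne\langle\Gamma g,\tilde g\rangle. \tag{4.10}$$

Append to block $l$ a row with matrix entry $\varepsilon>0$, offset $\varepsilon\theta$ and cone $(-\infty,0]$. Do the same for $(\tilde l,\tilde\theta)$. For $\alpha^2+2\varepsilon^2\le1$ every step is still $\omega$-Lipschitz, so we have a model. Its periodic solution tends to $\bar y$ as $\varepsilon\to0$.

For small $\varepsilon$, the residual of each new row is therefore positive at the steps where $\bar y^s$ exceeds its threshold, and negative at the others. These signs persist for nearby offsets. Locally, the response is thus the matrix (4.8), computed with weights $g_s$ and $\tilde g_s$ in the new rows. By (4.10), both $g$ and $\tilde g$ are nonzero, so (4.9) holds.

To find an entry of this matrix, take offset $1$ in the second new row and $0$ elsewhere. The linear recursion is

$$y^{s+1}=(\omega-\varepsilon^2g_s-\varepsilon^2\tilde g_s)y^s+\varepsilon\tilde g_s,$$

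with periodic solution $\varepsilon\Gamma\tilde g+O(\varepsilon^3)$. The response in the first new row is $-\varepsilon^2\langle\Gamma\tilde g,g\rangle+O(\varepsilon^4)$. Likewise, the transposed entry is $-\varepsilon^2\langle\Gamma g,\tilde g\rangle+O(\varepsilon^4)$. By (4.10), they differ for small $\varepsilon$. □

**Lemma 4.5** *If the schedule is not reversible, then there is a model with $J$ injective and all $\Lambda_l=\{0\}$ whose response matrix is not symmetric.*

**Proof** Let $J_1,\dots,J_N\in\mathbb C^{n\times n}$ be invertible with norms less than one. Regarded as real matrices they define a model, since $\|R_s\|<1$. Real transposition corresponds to the complex adjoint. Suppose that $M$ is Hermitian for all such choices. We show that the schedule is reversible.

Let the columns of $Z$ be an orthonormal basis of $\ker J^*$. The matrix $Z^*MZ$ is the Schur complement of $J^*KJ$ in $[J\ Z]^*K[J\ Z]$. Hence

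$$\det(J^*J)\det K=\det(J^*KJ)\det(Z^*MZ).$$

The first and last determinants are real, and the first is positive. It follows that

$$\det K\cdot\det(J^*K^*J)=\det K^*\cdot\det(J^*KJ). \tag{4.11}$$

Put $Y_l:=I-\beta J_l^*J_l$, so that $R_s=\sum_lw_l^sY_l$. By Lemma 3.3, the determinants of $J^*KJ$ and $J^*K^*J$ are the polynomials

$$\Phi(Y):=\det(I-R_{p-1}\cdots R_0),\qquad\tilde\Phi(Y):=\det(I-R_0\cdots R_{p-1}).$$

Conjugation by $\operatorname{diag}(J_1,\dots,J_N)$ fixes each $W_s$ and turns the $(l,i)$ block $J_lJ_i^*$ of $G$ into $J_i^*J_i=(I-Y_i)/\beta$. Recall also that $K^*$ is the matrix (3.2) of the reversed list. So $\det K=\psi(Y)$ and $\det K^*=\tilde\psi(Y)$ for polynomials $\psi,\tilde\psi$, and $\psi(I,\dots,I)=\det\sum_sW_s\ne0$. Now (4.11) reads

$$\psi\tilde\Phi=\tilde\psi\Phi.$$

This holds on an open set of Hermitian tuples $Y$, and hence for all complex tuples.

Let $\Sigma$ be the cyclic shift $e_s\mapsto e_{s+1}$ on $\mathbb C^p$, and put $B_l:=\Sigma\operatorname{diag}(w_l^0,\dots,w_l^{p-1})$. Block elimination gives $\Phi=\det(I-\sum_lB_l\otimes Y_l)$. The algebra generated by the $B_l$ contains $\sum_lB_l=\Sigma$, and thus all the matrices $\operatorname{diag}(w_l^{s+j})_s$. These separate the indices $s$, because $p$ is the least period. So the algebra contains all diagonal matrices and, with $\Sigma$, equals $\mathbb C^{p\times p}$. The same argument applies to the reversed schedule.

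By Lemma 2.6, we may fix $n\ge p$ for which $\Phi$ and $\tilde\Phi$ are irreducible. At $(I,\dots,I)$ the polynomial $\Phi$ vanishes and $\psi$ does not. Hence $\Phi$ does not divide $\psi$, so it divides $\tilde\Phi$. Both $\Phi$ and $\tilde\Phi$ equal $1$ at $Y=0$, and we conclude that $\Phi=\tilde\Phi$. Scaling $Y$ shows that $R_{p-1}\cdots R_0$ and $R_0\cdots R_{p-1}$ always have the same eigenvalues.

Take arbitrary $v^0,\dots,v^{p-1}\in\mathcal R^N$, and let $Y_l$ be $\Sigma\operatorname{diag}(v_l^0,\dots,v_l^{p-1})$ padded with zeros. The first product has the eigenvalue $\prod_j\langle v^j,w^j\rangle$. Each eigenvalue of the second is zero or equals $\prod_j\langle v^j,w^{k_0-j}\rangle$ for some $k_0\in\{0,\dots,p-1\}$. A product of nonzero polynomials is nonzero. Therefore, for one fixed $k_0$,

$$\prod_j\langle v^j,w^j\rangle=\prod_j\langle v^j,w^{k_0-j}\rangle$$

identically in $v^0,\dots,v^{p-1}$. Setting all but one of the $v^j$ equal to $(1,\dots,1)$ gives $w^j=w^{k_0-j}$ for every $j$. □

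We can now prove the main result.

**Theorem 4.6** *Let $\beta\in(0,1]$, and consider a schedule with least period $p$.*

*(i) It has the finite length property on $\mathcal P$ if and only if $p\le2$.*

*(ii) It has the finite length property on $\mathcal M$ if and only if it is reversible.*

*Whenever the property fails on one of these classes, there is, for every integer $a\ge2$, an MSFP (1.1) with $t=0$, $\|A\|=1$ and sets in that class which has property (S$_a$).*

**Proof** Sufficiency is given by Theorems 3.4 and 3.5. If $p\ge3$, Lemmas 4.4, 4.3 and 4.1 produce a problem with sets in $\mathcal P$ and property (S$_a$). If the schedule is not reversible, apply Lemma 4.3 with $b=0$ to the model of Lemma 4.5. Then $\Theta$ is linear, and Lemma 4.1 produces such a problem with sets in $\mathcal M$. In both cases, taking $q=1$ in (S$_a$) shows that the finite length property fails. □

**Remark 4.7** By [3, Theorem 2.9], a sequence has finite length if it satisfies the sufficient decrease, relative error and continuity conditions of that paper for a KL function. Hence no KL function satisfies these conditions along the sweeps in our examples. In particular, this way of proving convergence cannot be applied in general to the sweeps of cyclic projections onto three algebraic manifolds.

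**Remark 4.8** The necessity parts of Theorem 4.6 use the matrix $A$ and a dimension that may depend on the schedule. For problems with $A=I$, failure is asserted only for the schedules of Theorem 4.2. All our examples converge, and we make no claim about failure of convergence itself or about $q\ge2$.

## References

[1] Y. CENSOR, T. ELFVING. *A multiprojection algorithm using Bregman projections in a product space.* Numer. Algorithms, 1994, **8**: 221–239.

[2] Y. CENSOR, T. ELFVING, N. KOPF, et al. *The multiple-sets split feasibility problem and its applications for inverse problems.* Inverse Problems, 2005, **21**: 2071–2084.

[3] H. ATTOUCH, J. BOLTE, B. F. SVAITER. *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods.* Math. Program., 2013, **137**: 91–129.

[4] Ke GUO, Chunrong ZHU. *Inexact averaged projection algorithm for nonconvex multiple-set split feasibility problems.* J. Math. Res. Appl., 2020, **40**(5): 534–542.

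[5] R. AHARONI, Y. CENSOR. *Block-iterative projection methods for parallel computation of solutions to convex feasibility problems.* Linear Algebra Appl., 1989, **120**: 165–175.

[6] A. S. LEWIS, D. R. LUKE, J. MALICK. *Local linear convergence for alternating and averaged nonconvex projections.* Found. Comput. Math., 2009, **9**: 485–513.

[7] D. R. LUKE, N. H. THAO, M. K. TAM. *Quantitative convergence analysis of iterated expansive, set-valued mappings.* Math. Oper. Res., 2018, **43**: 1143–1176.

[8] H. ATTOUCH, J. BOLTE, P. REDONT, et al. *Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-Łojasiewicz inequality.* Math. Oper. Res., 2010, **35**: 438–457.

[9] D. NOLL, A. RONDEPIERRE. *On local convergence of the method of alternating projections.* Found. Comput. Math., 2016, **16**: 425–455.

[10] H. H. BAUSCHKE, T. T. TUNG. *The Güntürk-Thao theorem revisited: polyhedral cones and limiting examples.* arXiv:2601.07002, 2026.

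[11] H. H. BAUSCHKE, D. NOLL. *On cluster points of alternating projections.* Serdica Math. J., 2013, **39**: 355–364.

[12] J. BOLTE, E. PAUWELS. *Curiosities and counterexamples in smooth convex optimization.* Math. Program., 2022, **195**: 553–603.

[13] J.-B. BAILLON, P. L. COMBETTES, R. COMINETTI. *There is no variational characterization of the cycles in the method of periodic projections.* J. Funct. Anal., 2012, **262**: 400–408.

[14] R. A. POLIQUIN, R. T. ROCKAFELLAR, L. THIBAULT. *Local differentiability of distance functions.* Trans. Amer. Math. Soc., 2000, **352**: 5231–5249.

[15] H. FEDERER. *Curvature measures.* Trans. Amer. Math. Soc., 1959, **93**: 418–491.

[16] E. DUDEK, K. HOLLY. *Nonlinear orthogonal projection.* Ann. Polon. Math., 1994, **59**: 1–31.

[17] J. BOLTE, A. DANIILIDIS, A. LEWIS. *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems.* SIAM J. Optim., 2007, **17**: 1205–1223.

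[18] J. W. HELTON, I. KLEP, J. VOLČIČ. *Geometry of free loci and factorization of noncommutative polynomials.* Adv. Math., 2018, **331**: 589–626.

[19] Å. BJÖRCK, T. ELFVING. *Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations.* BIT, 1979, **19**: 145–163.

[20] J. F. TOLAND. *A duality principle for non-convex optimisation and the calculus of variations.* Arch. Rational Mech. Anal., 1979, **71**: 41–61.
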